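\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\p}{\mathbf{P}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{The First Turn Advantage in ``Guess Who?'':\\ Beyond the Uniform Deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Guess Who?'' two players race to identify each other's secret card with ``Yes''/``No'' questions. Nica solved the game for equally likely cards: as the deck grows, the first player's chance of winning oscillates between $5/8$ and $2/3$. We find how far these constants can move when the two cards are drawn independently from an arbitrary common distribution $\mu$ and each player sees his own card. The upper constant survives, since the first player wins with probability at most $2/3+\sqrt{\max_x\mu_x}$. The lower constant does not. The advantage over $1/2$ is always within absolute constant factors of $\sum_{x,y}\min(\mu_x,\mu_y)^2$, so the smallest advantage among decks of $n$ cards has order $1/\log n$. Finally, a first player who ignores his own card can be the underdog. On the worst deck he needs $\log_2\log_2 n+O(1)$ extra questions to restore even odds.
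\end{abstract}

\section{Introduction}

Each of the two players of ``Guess Who?'' holds a secret card. They alternate in asking ``Yes''/``No'' questions about the other's card, and whoever first cuts his pool of candidates down to one card is the winner. Nica \cite{Nica} found the optimal strategy when all cards are equally likely. A consequence of his solution is that the game never becomes fair. As the number of cards grows, the limit points of Player 1's winning probability fill the interval $[\frac58,\frac23]$, and $\frac23$ is approached along the powers of two.

Could a different deck give Player 1 more than $\frac23$? Could one make the game fair? We answer both questions under the following assumptions:
\begin{itemize}
\item The two secret cards are independent samples from one distribution $\mu$ on $[n]=\{1,\dots,n\}$, $n\geq2$, which is known to both players. We call $\mu$ the \textbf{deck}, and number the cards so that $\mu_1\geq\dots\geq\mu_n\geq0$.
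\item As in \cite{Nica}, a player may split his pool in any way he likes, all questions and answers are public, and no final guess is required.
\item As in the board game, each player sees the card he is holding.
\end{itemize}
The last assumption has no effect on the value for a uniform deck. For other decks, your own card tells you whether your opponent's search is likely to be short or long, so the game has incomplete information and the recurrence of \cite{Nica} is not available. Our main result determines the size of the first turn advantage for every deck.

\begin{thm}[The First Turn Advantage for an Arbitrary Deck]\label{thm:Main}
Under the assumptions above, let $v(\mu)$ be the probability that Player 1 wins when both players play optimally, and put
\begin{equation}
\kappa(\mu):=\sum_{x,y\in[n]}\min(\mu_x,\mu_y)^2=\sum_{x=1}^n(2x-1)\mu_x^2 .
\end{equation}
\begin{itemize}
\item Player 1 is always the favorite, by a margin comparable to $\kappa(\mu)$:
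\begin{equation}\label{eq:kappa}
\frac{\kappa(\mu)}{858}\ \leq\ v(\mu)-\half\ \leq\ 2\kappa(\mu).
\end{equation}
\item Player 1 cannot do much better than $\frac23$ unless some single card is likely:
\begin{equation}\label{eq:twothirds}
v(\mu)\ \leq\ \frac23+\sqrt{\mu_1}.
\end{equation}
\end{itemize}
\end{thm}

\begin{cor}[The Fairest and the Least Fair Decks]\label{cor:Range}
Let $h_n=\sum_{x=1}^n\frac1{2x-1}=\half\ln n+O(1)$.
\begin{itemize}
\item Every deck of $n$ cards has $v(\mu)\geq\half+\frac{1}{858h_n}$, while the Zipf deck $\mu_x=\frac{1}{(2x-1)h_n}$ has $v(\mu)\leq\half+\frac2{h_n}$.
\item The possible limits of $v(\mu)$ along sequences of decks with $\mu_1\to0$ are exactly the points of $[\half,\frac23]$.
\end{itemize}
\end{cor}

Both statements are proven in Section \ref{sec:Proof}. The proof compares the two seats at the table and does not identify an optimal strategy for either one. We have not tried to optimize the constants in \eqref{eq:kappa}.

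The number $\kappa(\mu)$ is the expected ratio of the smaller to the larger of the probabilities of the two secret cards, so it equals $1$ for a uniform deck. For another example, let a character consist of $k$ independent features, each present with a fixed probability $0<p<\half$. Then $\kappa=\e\,(\frac p{1-p})^{|B-B'|}$ for independent $\mathrm{Binomial}(k,p)$ variables $B,B'$. By the local central limit theorem, the advantage has order $1/\sqrt k$. At $p=\half$ it tends to $\frac16$ instead.

\subsection{Gambling and Stealing}

If the two players needed independent and identically distributed numbers of questions, then Player 1's advantage would be half the probability of a tie. In the actual game each player reacts to the other's progress, and there is no such identity. Ordinary strategy stealing, as in Nash's argument for Hex, gives only $v\geq\half$.

To get more, Player 1 stakes his first turn on a bold bid: he asks about a small random part of the deck. If he misses, he is no worse off than if he had moved second. If he hits, he is several turns ahead, and a lead of that size can be converted by an explicit search. Bold bids are the tool of the trailing player in \cite{Nica}, and opening with a gamble in order to outperform a rival also appears in the investment game of Bell and Cover \cite{BellCover}.

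The constant $\frac23$ comes from stealing in the opposite direction. Player 2 adopts Player 1's optimal strategy, skips its first question, and guesses the answer. Half the time he is right, which suggests $1-v\geq v/2$. The work lies in getting rid of the cards that he has only pretended to eliminate, without spending a turn on them. This explains the largest constant in \cite{Nica} with no reference to the exact solution.

\subsection{Looking at Your Own Card}

Call a strategy \textbf{blind} if it depends only on the questions and answers so far (of both players) and on coin tosses. The strategy of \cite{Nica} is blind, as is any strategy which is a function of the two pools. It is natural to hope that a clever blind strategy would do well on every deck. Our second theorem shows that even the bound $v\geq\half$ is out of reach for such strategies, and measures how far they fall short. Say that Player 1 has a \textbf{head start of $d$} if he asks $d+1$ questions in succession on his first turn.

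\begin{thm}[The Price of Playing Blind]\label{thm:Blind}
Let $d(n)$ be the least integer $d\geq0$ such that, on every deck of $n$ cards, Player 1 with a head start of $d$ has a blind strategy that wins with probability at least $\half$ against every opponent, blind or not. Then
\begin{equation}
d(n)=\log_2\log_2 n+O(1).
\end{equation}
\end{thm}

The decks which prove the lower bound are constructed in Section \ref{sec:Blind}. A term $\log_2\log_2n$ is familiar from the gap between the expected lengths of prefix codes and one-to-one codes \cite{LeungCover,AlonOrlitsky}. The new difficulty is that the opponent must exploit his card without giving it away through his questions.

\subsection{Other Races Between Searchers}

The closest earlier work is \cite{Nica}, followed by O'Neill \cite{ONeill} and by Cushing, Gipp, Levick, Rickinson and Stewart \cite{Cushing}, who treat the official rules and also questions with three answers. These papers find optimal play for equally likely cards. Boppana and Lewis \cite{BoppanaLewis} study two players who alternate guesses at one uniformly random vertex of a tree.

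Arbitrary distributions do appear in the theory of competitive coding. Cover \cite{Cover} showed that no prefix code has a competitive advantage over the Huffman code of a dyadic source, and Congero and Zeger \cite{CongeroZeger} found the sharp bound on this advantage for general sources. Immorlica et al.\ \cite{Dueling} study the corresponding zero-sum ``compression duel''. In those problems both codes are fixed in advance and applied to the same symbol. Here the targets are independent and each searcher watches the other.

\section{The Model}

\begin{defn}
In ``Guess Who?'' with deck $\mu$, Player 1 searches for a card $X$ held by Player 2, and Player 2 searches for a card $Y$ held by Player 1. The cards $X,Y$ are independent with law $\mu$. The card that a player searches for is his \textbf{target}. Both pools begin as $[n]$, and turns alternate starting with Player 1. On his turn a player announces a \textbf{bid}, which is a nonempty proper subset $Q$ of his pool. He is told whether his target is in $Q$, and the cards inconsistent with the answer leave his pool. He wins as soon as his pool is a single card.

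A pure strategy chooses each bid as a function of the player's own card and of all previous bids and answers. A strategy is a random choice of pure strategy. The game is finite and zero-sum, so by the minimax theorem it has a value $v=v(\mu)$ and both players have optimal strategies.
\end{defn}

\begin{defn}
Fix a strategy $\sigma$ for either player. Its \textbf{guarantee} $w_\sigma(z)$ on the target $z\in[n]$ is the least probability that $\sigma$ wins, over all pure strategies of an opponent who holds $z$. The probability is over the coins of $\sigma$ and over its own card, which has law $\mu$.
\end{defn}

The opponent can choose his strategy separately for each card he might hold. Therefore, if $\sigma$ is optimal for Player 1 and $\tau$ is optimal for Player 2, then
\begin{equation}\label{eq:guarantee}
\sum_z\mu_zw_\sigma(z)=v,\qquad\sum_z\mu_zw_\tau(z)=1-v.
\end{equation}
Vectors of guarantees like these are a standard device in games with incomplete information \cite{AumannMaschler}.

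\begin{rem}
We will often describe a strategy by \emph{intended} questions, which may be arbitrary subsets of $[n]$. The player intersects the intended question with his pool. If the result is not a legal bid then he already knows the answer, and he bids the lowest numbered card of his pool instead. This never delays him. The opponent, who holds the target, can compute the actual bids from the intended questions. So it is enough to analyze such a strategy against opponents who hear the intended questions, and we do this without further comment.
\end{rem}

We next check that the model extends the one in \cite{Nica}. There the state consists of the two pool sizes and whose turn it is, and a bid of size $b$ from a pool of size $a$ leaves $b$ cards with probability $b/a$ and $a-b$ cards otherwise. By \cite[Theorem 1.1]{Nica}, the value of that game when both pools have size $n$, with $2^k<n\leq2^{k+1}$, is
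\begin{equation}\label{eq:Nica}
p^\star(n,n)=1-\frac{2^k}{n}+\frac23\cdot\frac{2^{2k}+2}{n^2}.
\end{equation}

\begin{prop}\label{prop:Uniform}
If $\mu$ is uniform on $[n]$ then $v(\mu)=p^\star(n,n)$. In particular $v(\mu)=\frac23+\frac4{3n^2}$ when $n$ is a power of two.
\end{prop}
\begin{proof}
Let either player use the optimal bid sizes of \cite{Nica}, choosing each bid uniformly among the subsets of his pool of the required size. Given everything the opponent knows beforehand, a bid of size $b$ from a pool of size $a$ contains the target with probability $b/a$. The strategy is blind, so the opponent's target also remains uniform on the opponent's pool. The pool sizes thus follow the transition rules of \cite{Nica}, and each player can secure his value in that game.
\end{proof}

Finally, we recall Kraft's inequality \cite[Theorem 5.2.1]{CoverThomas}: finitely many positive integers $t_j$ are the codeword lengths of a binary prefix code if and only if $\sum_j2^{-t_j}\leq1$. A player who assigns such codewords to his candidates, and asks for the bits in order, isolates the $j$-th candidate within $t_j$ questions.

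\section{``Layers'' and Aimed Search}

Since $\mu$ is nonincreasing, it is a mixture of uniform decks. This is the discrete form of Khinchin's representation of unimodal laws.

\begin{defn}
Put $\mu_{n+1}=0$. Let $N$ have the law $\p(N=k)=k(\mu_k-\mu_{k+1})$ for $k\in[n]$, and given $N$ let $X$ be uniform on $[N]$. Then
\begin{equation}\label{eq:layer}
\p(X=x)=\e\left[\frac{\mathbf 1\{x\leq N\}}{N}\right]=\mu_x .
\end{equation}
We call $N$ the \textbf{layer} of $X$. Let $(Y,M)$ be an independent copy of $(X,N)$, and define
\begin{equation}
\rho:=\frac{\min(N,M)}{\max(N,M)}.
\end{equation}
\end{defn}

Player 1 sees $Y$, so he can privately sample $M$ from its conditional law given $Y$. Likewise Player 2 can sample $N$. The race is close when the two layers are comparable, and the next lemma connects this to $\kappa=\kappa(\mu)$.

\begin{lem}\label{lem:rho}
For every deck, $\e\rho=\kappa$ and $\e\sqrt\rho\leq2\kappa$.
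\end{lem}
\begin{proof}
By \eqref{eq:layer} and independence,
\begin{equation*}
\kappa=\e\left[\frac1{NM}\sum_{x\leq\min(N,M)}(2x-1)\right]=\e\left[\frac{\min(N,M)^2}{NM}\right]=\e\rho .
\end{equation*}
Now write $\rho=e^{-|\ln N-\ln M|}$. For $a>0$ we have $e^{-a|s|}=\frac1\pi\int_{\mathbb R}\frac{a}{a^2+\theta^2}e^{i\theta s}\,d\theta$. Since $N,M$ are independent with the same law, it follows that
\begin{equation*}
\e\rho^a=\frac1\pi\int_{\mathbb R}\frac{a}{a^2+\theta^2}\left|\e N^{i\theta}\right|^2d\theta .
\end{equation*}
The kernel at $a=\half$ is $\frac2{1+4\theta^2}$, which is at most twice the kernel $\frac1{1+\theta^2}$ at $a=1$.
\end{proof}

The second statement of Lemma \ref{lem:rho} is what allows us to use a search whose risk decays only like a square root.

\begin{lem}[Aimed Search]\label{lem:Aimed}
Suppose a player's pool is listed as $z_1,z_2,\dots$, and his opponent is about to ask his first question. For every $m\in[n]$ the player has a search, depending only on $m$ and the list, with the following property. If his target is $z_j$ and the opponent's target is uniform on $[m]$, then he loses with probability at most
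\begin{equation}
\min\left(1,\,2\sqrt{j/m}\right),
\end{equation}
even against an opponent who knows $m$, $j$ and the list.
\end{lem}
\begin{proof}
For $1\leq j\leq m/4$ put $t_j=\ceil{\log_2\sqrt{jm}}$. Then
\begin{equation*}
\sum_{j\leq m/4}2^{-t_j}\leq\frac1{\sqrt m}\sum_{j\leq m/4}\frac1{\sqrt j}<\frac{2\sqrt{m/4}}{\sqrt m}=1.
\end{equation*}
The inequality is strict, so we can give the remaining cards of the list lengths large enough that Kraft's inequality still holds. The player asks for the bits of the resulting code.

For $j>m/4$ there is nothing to prove. Otherwise, the opponent gets at most $t_j$ questions before the player finishes. Fix a pure strategy for the opponent. Once $m$ and $j$ are fixed, the player's questions and their answers are determined, so the opponent follows a fixed binary decision tree. Such a tree isolates at most $2^{t_j}$ cards within $t_j$ questions. The opponent therefore wins with probability at most $2^{t_j}/m\leq2\sqrt{j/m}$.
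\end{proof}

\section{Proof of Theorem \ref{thm:Main}}\label{sec:Proof}

The three inequalities of the theorem are proven in the next three lemmas.

\begin{lem}\label{lem:Upper}
For every deck, $v\leq\half+2\kappa$.
\end{lem}
\begin{proof}
Player 2 samples $N$ and uses the aimed search with $m=N$ on the list $1,\dots,n$. Given $(Y,M,N)$, the target $X$ of his opponent is uniform on $[N]$. Lemma \ref{lem:Aimed} and $Y\leq M$ give
\begin{equation*}
v\leq\e\min\left(1,2\sqrt{M/N}\right).
\end{equation*}
The same bound holds with $M$ and $N$ exchanged. One of the ratios $M/N$, $N/M$ equals $\rho$, so adding the two bounds gives $2v\leq1+2\e\sqrt\rho\leq1+4\kappa$ by Lemma \ref{lem:rho}.
\end{proof}

\begin{lem}\label{lem:Lower}
For every deck, $v\geq\half+\frac{\kappa}{858}$.
\end{lem}
\begin{proof}
Partition the positive integers into $72$ sets: the singletons $\{1\},\dots,\{36\}$, and the $36$ sets $\{x>36:x\equiv c\pmod{36}\}$. Player 1 picks one of these sets uniformly at random, calls its intersection with $[n]$ the set $A$, and asks whether $X\in A$. The event $\{X\in A\}$ has probability $\frac1{72}$ and is independent of $(X,N,Y,M)$. Fix a pure strategy for Player 2 and consider the two cases.

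\underline{Case I:} $X\notin A$.

Player 1 forgets his first question. He regards Player 2's next bid as the start of a new game in which he moves second, and follows an optimal strategy $\tau$ for that seat. Given $X=x$ and $A$, his own card still has law $\mu$, and he faces a pure strategy of an opponent holding $x$. He therefore wins with probability at least $w_\tau(x)$. By \eqref{eq:guarantee}, his conditional probability of winning in Case I is at least $1-v$.

\underline{Case II:} $X\in A$.

If $X\leq36$ he has already won. Otherwise he lists $A$ in increasing order, samples $M$, and uses the aimed search with $m=M$. The position of $X$ in the list is $\floor{(X-1)/36}$. Given $(X,N,M,A)$, the card $Y$ is uniform on $[M]$. So by Lemma \ref{lem:Aimed}, whatever the value of $X$, he loses with probability at most $\min\big(1,\frac13\sqrt{(X-1)/M}\big)$. Now average over $X\in[N]$, using $x-1\leq Nu$ for $u\in[\frac{x-1}N,\frac xN]$. His conditional probability $q$ of losing in Case II satisfies
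\begin{equation*}
q\leq\e f(N/M),\qquad\text{where }f(s):=\int_0^1\min\left(1,\tfrac13\sqrt{su}\right)du .
\end{equation*}
Since $\rho\leq1$, we have
\begin{equation*}
f(\rho)=\frac29\sqrt\rho,\qquad 1-f(1/\rho)\geq\int_0^\rho\left(1-\tfrac13\sqrt{u/\rho}\right)du=\frac79\rho .
\end{equation*}
By the symmetry between $N$ and $M$, and then Lemma \ref{lem:rho},
\begin{equation*}
2q\leq\e\left[f(\rho)+f(1/\rho)\right]\leq1+\frac29\e\sqrt\rho-\frac79\e\rho\leq1-\frac\kappa3 .
\end{equation*}

Combining the cases, Player 1 has a strategy which shows that
\begin{equation*}
v\geq\frac{71}{72}(1-v)+\frac1{72}\left(\half+\frac\kappa6\right).
\end{equation*}
This rearranges to $143\left(v-\half\right)\geq\kappa/6$.
\end{proof}

\begin{lem}\label{lem:TwoThirds}
For every deck, $v\leq\frac23+\sqrt{\mu_1}$.
\end{lem}
\begin{proof}
Let $\sigma$ be optimal for Player 1 and let $r\geq1$ be an integer. Partition $[n]$ into at most $r$ nonempty \emph{blocks}, on each of which $w_\sigma$ varies by at most $1/r$. Player 2 privately draws a uniformly random permutation $\pi$ of $[n]$ that maps each block to itself, and independent fair bits $\xi_0,\xi_1,\dots$. We write $1$ for ``Yes'' and $0$ for ``No''.

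\underline{Step I:} Player 2's strategy.

He runs $\sigma$ in an imaginary game in which he moves first, holds $X$, and searches for $Y':=\pi(Y)$. Let $Q_0,Q_1,\dots$ be the bids of $\sigma$, let $a_t=\mathbf 1\{Y'\in Q_t\}$, and let $S_t$ be the imaginary pool after the bid $Q_t$.

He does not ask $Q_0$, and tells $\sigma$ that the answer was $\xi_0$. Let $J=[n]\setminus S_0$ be the set of cards which this answer rules out. For $t\geq1$ he reports Player 1's $t$-th bid and its answer to $\sigma$, which responds with $Q_t\subset S_{t-1}$. His own $t$-th question is then:
\begin{equation*}
\begin{cases}
\text{``Is }Y\in\pi^{-1}(Q_t\cup J)\text{?''}&\text{if }\xi_t=1,\\
\text{``Is }Y\in\pi^{-1}(Q_t)\text{?''}&\text{if }\xi_t=0,
\end{cases}
\end{equation*}
and he passes the answer on to $\sigma$. If the imaginary game ends before the real one, he continues arbitrarily.

Fix a pure strategy for Player 1. The event $\{\xi_0=a_0\}$ has probability $\half$, and is independent of the collection consisting of $X,Y,\pi,(\xi_t)_{t\geq1}$ and the coins of $\sigma$. We condition on this event until the end of Step III. Then $Y'\notin J$, so every answer given to $\sigma$ is correct. Put
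\begin{equation*}
I_t:=\mathbf 1\{\xi_s=a_s\text{ for all }1\leq s\leq t\},\qquad I_0:=1 .
\end{equation*}
The cards consistent with the answers to Player 2's first $t$ questions form the set $\pi^{-1}(S_t\cup J)$ if $I_t=1$, and the set $\pi^{-1}(S_t)$ if $I_t=0$. Let $Q_T$ be the last bid of $\sigma$ in the imaginary game. If $\sigma$ wins that game and $I_T=0$, then Player 2 wins the real game.

\underline{Step II:} The imaginary game is won with probability at least $v-1/r$.

Fix $Y$, $\pi$ and $(\xi_t)_{t\geq1}$. Player 1's $t$-th bid is then a function of $Q_0,\dots,Q_{t-1}$ and the answers so far. Thus $\sigma$ faces a pure strategy of a second player who holds $Y'$. Its own card $X$ and its coins are independent of what we have fixed, so it wins with probability at least $w_\sigma(Y')\geq w_\sigma(Y)-1/r$. Now average and use \eqref{eq:guarantee}.

\underline{Step III:} The probability that $\sigma$ wins with $I_T=1$ is at most $2r\mu_1$.

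This time fix $X$, $Y=y$ and the coins of $\sigma$. Let $C$ be the block of $y$ and put $Z_t=|C\cap S_t|\geq1$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$ and the sets $Q_s,\pi^{-1}(Q_s)$ for $0\leq s\leq t$. These data determine $a_0,\dots,a_t$, Player 2's first $t$ questions, and Player 1's next bid. Hence $T$ is a bounded stopping time, and on $\{T>t\}$ the bid $Q_{t+1}$ is determined by $\mathcal F_t$.

Given $\mathcal F_t$, the permutation $\pi$ is uniform among the block preserving permutations with the prescribed preimages of $Q_0,\dots,Q_t$. Any permutation of $C\cap S_t$ preserves each of $Q_0,\dots,Q_t$, so following $\pi$ by it leaves this conditional law unchanged. Consequently $Y'$ is conditionally uniform on $C\cap S_t$. The bid $Q_{t+1}$ cuts this set into at most two nonempty parts, and each part contributes $1/Z_t$ to $\e[1/Z_{t+1}\mid\mathcal F_t]$. The bit $\xi_{t+1}$ is independent of $\mathcal F_t$ and $\pi$, so on $\{T>t\}$,
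\begin{equation*}
\e\left[\frac{I_{t+1}}{Z_{t+1}}\,\Big|\,\mathcal F_t\right]=\frac{I_t}{2}\,\e\left[\frac1{Z_{t+1}}\,\Big|\,\mathcal F_t\right]\leq\frac{I_t}{Z_t}.
\end{equation*}
The same count gives $\e[1/Z_0]\leq2/|C|$, and optional stopping yields $\e[I_T/Z_T]\leq2/|C|$. When $\sigma$ wins we have $Z_T=1$. Averaging over what was fixed,
\begin{equation*}
\p(\sigma\text{ wins and }I_T=1)\leq\sum_{\text{blocks }C}\ \sum_{y\in C}\frac{2\mu_y}{|C|}\leq2r\mu_1 .
\end{equation*}

\underline{Step IV:} Conclusion.

Removing the conditioning, we have shown that $1-v\geq\half\left(v-\frac1r-2r\mu_1\right)$, which is to say $3v\leq2+\frac1r+2r\mu_1$. Take $r=\lfloor\mu_1^{-1/2}\rfloor$. Then $s=r\sqrt{\mu_1}$ lies in $[\half,1]$, where $\frac1s+2s\leq3$. Hence $3v\leq2+3\sqrt{\mu_1}$.
\end{proof}

\begin{rem}
The permutation $\pi$ is there because Player 1 knows $Y$. Without it his bids could signal the target to $\sigma$, and the imaginary game might end so early that the cards of $J$ had not yet been shaken off.
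\end{rem}

Lemmas \ref{lem:Upper}, \ref{lem:Lower} and \ref{lem:TwoThirds} together prove Theorem \ref{thm:Main}.

\begin{proof}[Proof of Corollary \ref{cor:Range}]
By the Cauchy--Schwarz inequality $1=(\sum_x\mu_x)^2\leq\kappa(\mu)h_n$, with equality for the Zipf deck. The first statement now follows from \eqref{eq:kappa}.

By Theorem \ref{thm:Main}, every limit in the second statement lies in $[\half,\frac23]$. Conversely, let $n\to\infty$ along powers of two and consider the mixtures of the Zipf deck and the uniform deck on $[n]$. All of them have $\mu_1\leq1/h_n\to0$. The values at the two ends tend to $\half$ and, by Proposition \ref{prop:Uniform}, to $\frac23$. Changing the deck from $\mu$ to $\mu'$ changes the payoff of any pair of strategies by at most $\sum_x|\mu_x-\mu'_x|$, so $v$ is continuous and takes every value in between.
\end{proof}

\section{Proof of Theorem \ref{thm:Blind}}\label{sec:Blind}

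The upper bound uses a standard two part code.

\begin{lem}\label{lem:BlindUpper}
On any deck of $n$ cards, with a head start of $d=\ceil{\log_2(1+\log_2n)}$, Player 1 has a blind strategy that wins with probability at least $\half$.
\end{lem}
\begin{proof}
He finds $\ell=\floor{\log_2X}$ in $d$ questions, and then finds $X$ in $\ell$ more. Player 2 gets at most $\max(0,\ell-1)$ questions. Given $X$, a pure strategy of Player 2 is a fixed decision tree, which isolates at most $X/2$ cards in that time. Their total probability is at most $\mu_1+\dots+\mu_{X-1}$. So Player 2 wins with probability at most $\p(Y<X)\leq\half$.
\end{proof}

For the lower bound we build a deck on which a close race can occur at many different times. Player 2 knows which time matters, whereas a blind Player 1 has to prepare for all of them.

\begin{defn}
The \textbf{deck with $K$ suits} is the following. For $1\leq i\leq K$, the cards of suit $i$ are the $2^{6i}$ infinite binary strings made of $6i$ arbitrary bits followed by $1000\ldots$. Each of them has probability $2^{-6i}/K$. There are fewer than $2^{6K+1}$ such cards. We allow any number of extra cards of probability zero, all labelled by the string $000\ldots$.
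\end{defn}

\begin{lem}\label{lem:BlindLower}
On the deck with $K$ suits, Player 2 has a strategy against which every blind strategy of Player 1 with a head start of $d$ wins with probability strictly less than
\begin{equation}
\half-\frac1{3K}+\frac{2^{d+1}}{K^2}.
\end{equation}
\end{lem}
\begin{proof}
Let $j$ be the suit of $X$, which Player 2 sees. He asks for the bits of $Y$ in order. For $1\leq i\leq j$ put $t_{ij}=3(i+j)$, and say that \emph{alarm $i$ sounds} if the first $t_{ij}$ bits agree with a card of suit $i$. Such a card is unique because $t_{ij}\geq6i$. Alarm $j$ sounds whatever the bits are. On the turn after the first alarm, Player 2 asks whether $Y$ is the card that set it off. If this fails he continues arbitrarily. Each of the first $6K$ bit questions is a legal bid, since suit $K$ contains every prefix of length $6K$. So until the first alarm, Player 1 hears only these questions and their answers, whatever the value of $j$.

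Fix the coins of Player 1, and let $i$ be the suit of $Y$. If $i\leq j$ then the bits of $Y$ sound alarm $i$. Hence Player 1 can win only in the following cases.

\underline{Case I:} $i>j$.

This has probability $\half-\frac1{2K}$.

\underline{Case II:} $i\leq j$ and some alarm $h<i$ sounds.

If $t_{hj}\leq6i$, the first $t_{hj}$ bits of $Y$ are uniform, and alarm $h$ sounds with probability $2^{6h-t_{hj}}=8^{-(j-h)}$. If $t_{hj}>6i$ it cannot sound, because bit number $6i+1$ is $1$ for $Y$ and $0$ for every card of suit $h$. There are $j-h$ choices of $i$ with $h<i\leq j$, so Case II has probability at most
\begin{equation*}
\frac1{K^2}\sum_{j=1}^K\sum_{h<j}(j-h)8^{-(j-h)}\leq\frac8{49K}<\frac1{6K}.
\end{equation*}

\underline{Case III:} $i\leq j$, the first alarm is alarm $i$, and Player 1 isolates $X$ within $d+t_{ij}+1$ questions.

For $b\in\{0,1\}^{6K}$, consider Player 1's first $6K+1$ turns when Player 2 asks only bit questions and receives the answers $b$. Because Player 1 is blind, he follows a decision tree which depends only on $b$. Let $T_b(x)$ be the number of questions with which this tree isolates $x$, with $T_b(x)=\infty$ if it does not. Kraft's inequality gives
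\begin{equation}\label{eq:KraftBlind}
\sum_x2^{-T_b(x)}\leq1\qquad\text{for every }b.
\end{equation}
Now let $b$ be uniformly random. For $x$ in suit $j$ and $i\leq j$, let $E_{x,i}$ be the event that the first alarm sounded by $b$ (at the times $t_{1j},\dots,t_{jj}$) is alarm $i$, and that $T_b(x)\leq d+t_{ij}+1$. This event depends only on the first $t_{ij}$ bits of $b$. Given that $Y$ has suit $i$, its first $t_{ij}$ bits are uniform on the $2^{6i}$ strings which sound alarm $i$. The probability of Case III is therefore at most
\begin{equation*}
\sum_{j=1}^K\ \sum_{x\text{ in suit }j}\ \sum_{i\leq j}\frac{2^{-6j}}K\cdot\frac{2^{t_{ij}-6i}}K\,\p(E_{x,i})
=\frac1{K^2}\sum_{j=1}^K\ \sum_{x\text{ in suit }j}\ \sum_{i\leq j}2^{-t_{ij}}\p(E_{x,i}),
\end{equation*}
where we used $6i+6j=2t_{ij}$. On $E_{x,i}$ we have $2^{-t_{ij}}\leq2^{d+1}2^{-T_b(x)}$, and for fixed $x$ the events $E_{x,i}$ are disjoint. By \eqref{eq:KraftBlind}, the last expression is at most
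\begin{equation*}
\frac{2^{d+1}}{K^2}\,\e\sum_x2^{-T_b(x)}\leq\frac{2^{d+1}}{K^2}.
\end{equation*}
Adding the three cases gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Blind}]
Lemma \ref{lem:BlindUpper} gives $d(n)\leq\log_2\log_2n+O(1)$. For $n\geq128$, take $K=\floor{(\log_2n-1)/6}$ and fill out the deck with $K$ suits to exactly $n$ cards. By Lemma \ref{lem:BlindLower}, a blind Player 1 wins with probability less than $\half$ whenever $6\cdot2^d\leq K$. Thus $d(n)>\log_2(K/6)=\log_2\log_2n-O(1)$.
\end{proof}

\begin{rem}
In Theorem \ref{thm:Blind} only Player 1 is blind, and in Theorem \ref{thm:Main} neither player is. The aimed search needs the player's own card in order to sample the layer, and we do not know whether \eqref{eq:kappa} remains true, up to constants, when both players are required to play blind.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AlonOrlitsky} N. Alon and A. Orlitsky (1994). A lower bound on the expected length of one-to-one codes. \emph{IEEE Trans. Inform. Theory} \textbf{40}, 1670--1672.

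\bibitem{AumannMaschler} R. J. Aumann and M. Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem{BellCover} R. M. Bell and T. M. Cover (1980). Competitive optimality of logarithmic investment. \emph{Math. Oper. Res.} \textbf{5}, 161--166.

\bibitem{BoppanaLewis} R. B. Boppana and J. B. Lewis (2020). The tree search game for two players. arXiv:2008.11543.

\bibitem{CongeroZeger} S. Congero and K. Zeger (2023). Competitive advantage of Huffman and Shannon--Fano codes. arXiv:2311.07009.

\bibitem{Cover} T. M. Cover (1991). On the competitive optimality of Huffman codes. \emph{IEEE Trans. Inform. Theory} \textbf{37}, 172--174.

\bibitem{CoverThomas} T. M. Cover and J. A. Thomas (2006). \emph{Elements of Information Theory}, 2nd edn. Wiley.

\bibitem{Cushing} D. Cushing, S. Gipp, E. Levick, E. Rickinson and D. I. Stewart (2025). Optimal play in `Guess Who?'. arXiv:2508.00799.

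\bibitem{Dueling} N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite and M. Tennenholtz (2011). Dueling algorithms. arXiv:1101.2883.

\bibitem{LeungCover} S. K. Leung-Yan-Cheong and T. M. Cover (1978). Some equivalences between Shannon entropy and Kolmogorov complexity. \emph{IEEE Trans. Inform. Theory} \textbf{24}, 331--338.

\bibitem{Nica} M. Nica (2016). Optimal strategy in ``Guess Who?'': beyond binary search. \emph{Probab. Engrg. Inform. Sci.} \textbf{30}, 576--592. arXiv:1509.03327.

\bibitem{ONeill} B. O'Neill (2021). Optimal guessing in `Guess Who'. \emph{PLoS ONE} \textbf{16}, e0247361.

\end{thebibliography}

\end{document}
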